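# ESTIMATION OF AN ERROR DISTRIBUTION IN POLYNOMIAL TIME

Claude

*Autonomous unpublished manuscript*

> Suppose that $n$ observations follow a linear model with $p$ standard normal covariates and an unknown error distribution $F$. We ask whether a polynomial-time procedure can estimate $F$ as accurately as if the regression coefficients were known. First, lower bounds are obtained by a reduction from lattice problems. If the length of a shortest lattice vector cannot be approximated within polynomial factors in quantum polynomial time, then for $n^\delta\le p\le n/2$ no polynomial-time estimator guarantees Kolmogorov error $n^{-\delta}(p/n)^{1/2}$, even for bounded symmetric densities. Next, a polynomial-time estimator is constructed whose error is of order $n^{-1/2}+\{p/(n\log n)\}^{1/2}$ for $p\le n^{1-\delta}$. It requires only that the density, the first absolute moment and the coefficient vector be bounded by $2^n$. If continuous learning with errors is exponentially hard, this order cannot be improved, and the critical dimension for adaptation is $\log n$. With unlimited time, adaptation is possible whenever $p^3\log^2n=o(n)$. Finally, under the first hypothesis and for $n^\delta\le p\le n/2$, there is a sequence of symmetric error densities for which no polynomial-time estimator of the coefficients uniformly improves on least squares by a constant factor, although exhaustive search improves on it by any prescribed power of $n$.

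*AMS subject classifications.* Primary 62G20, 62G30; secondary 62J05, 68Q17.

*Key words and phrases.* Adaptive estimation, distribution functions, asymptotically minimax estimators, residuals, lattice problems.

## 1. Introduction and main results.

Stein (1956) asked when ignorance of the error distribution costs nothing in the estimation of a location parameter. Stone (1975) showed that symmetry suffices, and Bickel (1982) treated regression. Lo (1985) reversed the roles of the two parameters. With a known center, the empirical distribution function (e.d.f.) is asymptotically minimax (Dvoretzky, Kiefer and Wolfowitz, 1956), and so is its symmetrization in the symmetric case (Millar, 1979). Lo proved, for finite Fisher information, that Millar's bound for the shape is still attained when the center has to be estimated.

In regression each observation has its own center, and the centers depend on many parameters. We observe

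$$Y_i=X_i'\beta+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

where $X_i\sim N(0,I_p)$ and $\varepsilon_i\sim F$ are all independent. The scores for $\beta$ are orthogonal to every function of the error, so the information bound for $F$ is the same whether or not $\beta$ is known.

Particular estimators have been studied as $p$ grows. Chen and Lockhart (2001) showed that least squares residuals behave as in the one-sample problem if $p^3\log^2p/n\to0$ and the error density has finite variance and a bounded derivative. Mammen (1996) found a bias which dominates when $p^2/n\to\infty$. El Karoui and Purdom (2018) examined the consequences for the bootstrap when $p$ is proportional to $n$. These results leave open what a better procedure could do. We consider all procedures which run in polynomial time, and ask two questions.

(I) For which $p$ can such a procedure estimate $F$ as well as if $\beta$ were known, and what is its best error for larger $p$?

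(II) When the shape of $F$ allows $\beta$ to be estimated far better than by least squares, can such a procedure realize the gain?

We first fix the terms. An estimator is *polynomial-time* if it is computed in $n^{O(1)}$ steps by a randomized Turing machine with access to the binary digits of the data. An estimator of $F$ is also given a dyadic rational $t$ of polynomial length, and returns its estimate of $F(t)$. The dimension $p=p(n)$ is assumed computable in time $n^{O(1)}$.

Since only polynomially many digits can be read, we take $|\beta|\le2^n$ throughout, and put

$$\mathscr F_0=\Big\{F:\ F\text{ has a density }f\le 2^n,\ \int|x|\,dF\le2^n\Big\}.$$

Members of $\mathscr F_0$ need not be centered, so $F$ may absorb an intercept. For $0<s<\frac12$ we also consider the subclass

$$\mathscr F_s=\Big\{F:\ |f(x)-f(y)|\le|x-y|^s\text{ for all }x,y,\ \int x^2dF\le2\Big\}.$$

The law of the sample is $P_{\beta,F}$, the sup norm is $\|\cdot\|$, and $\phi,\Phi$ are the standard normal density and d.f. The letters $c,C$ denote positive constants, absolute unless otherwise indicated.

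The lower bounds rest on the *continuous learning with errors* problem of Bruna, Regev, Song and Tang (2021). Let $w$ be uniform on the unit sphere of $R^k$, and consider pairs

$$(a_i,z_i),\qquad z_i=\gamma\,a_i'w+\eta_i \pmod 1.\tag{1.2}$$

Here $a_i\sim N(0,I_k)$, the $\eta_i$ have a density $g$ on $R/Z$, and $w,a_i,\eta_i$ are all independent. The problem $\mathrm{CLWE}(k,\gamma,\nu)$ is to distinguish $\eta_i\sim N(0,\nu^2)$ mod 1 from $g\equiv1$. A randomized algorithm, which may draw as many pairs as its time permits, *solves* the problem if its acceptance probabilities in the two cases differ by an amount bounded away from zero for all large $k$. We use two hypotheses.

**(P)** For every integer $B\ge1$, no polynomial-time algorithm solves $\mathrm{CLWE}(k,k,k^{-B})$.

**(E)** There are rationals $\Gamma\ge1$, $\nu>0$, $c_0>0$ such that no algorithm with running time $O(2^{c_0k})$ solves $\mathrm{CLWE}(k,\Gamma k^{1/2},\nu)$.

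The main theorem of Bruna et al. gives the following in our normalization. Suppose $\gamma\ge k^{1/2}$, $\nu\le\frac13$ and $\gamma/\nu=k^{O(1)}$. Then a polynomial-time solution of $\mathrm{CLWE}(k,\gamma,\nu)$ yields a polynomial-time quantum algorithm which approximates the length of a shortest nonzero vector, in every $k$-dimensional lattice, within a polynomial factor. Thus (P) follows from the usual worst-case assumption of lattice cryptography. Gupte, Vafa and Vaikuntanathan (2022) give a classical reduction from learning with errors. Hypothesis (E) is a quantitative conjecture modeled on the exponential running time of known lattice algorithms. We need it only to determine logarithmic factors.

Regard $g$ as a function of period one. For $\ell>0$, let $F_{g,\ell}$ be the d.f. with density proportional to

$$\phi(x)\,g(x/\ell).$$

Least squares determines each error to within about $(p/n)^{1/2}$. The first theorem shows that detecting periodic structure on a finer scale is at least as hard as detecting it in (1.2).

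**THEOREM 1.** *Let $1\le k<p\le n/2$, $\gamma\ge1$ and $0<\ell\le(2\gamma)^{-1}(p/n)^{1/2}$. There is a randomized map, depending on neither $w$ nor $g$, which turns $n$ pairs (1.2) into a sample whose law is within total variation distance*

$$C\big(e^{-cp}+ne^{-\pi^2/\ell^2}+n^{-1}\big)\tag{1.3}$$

*of $\int P_{\beta,F_{g,\ell}}\,\mu_n(d\beta)$, where $\mu_n=N(0,n^2I_p)$. Given the digits of $\gamma$, $\ell$ and the input, the first $m$ digits of every output can be computed in time polynomial in $n,m,1/\ell$, with failure probability $O(1/n)$.*

The choice $g\equiv1$ gives normal errors. Comparing it with another choice gives the lower bound for the shape.

**THEOREM 2.** *Let $0\le s<\frac12$ and $p\le n/2$, and let $T_n$ be a polynomial-time estimator of $F$. Then*

$$\limsup_{n\to\infty}\ \sup_\beta\ \sup_{F\in\mathscr F_s}P_{\beta,F}\{\|T_n-F\|\ge\Delta_n\}\ge\tfrac12\tag{1.4}$$

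*in each of the following cases.*

(i) *Hypothesis* (P) *holds, $p\ge n^\delta$ for some $\delta>0$, and $\Delta_n=n^{-\delta}(p/n)^{(1+s)/2}$.*

(ii) *Hypothesis* (E) *holds, $p/\log n\to\infty$, and $\Delta_n=c\{p/(n\log n)\}^{(1+s)/2}$. Here $c>0$ depends on the constants in* (E) *and on the exponents in the time bounds for $T_n$ and $p(n)$.*

*In both cases the inner supremum may be restricted to $\Phi$ and one other d.f., depending on $n$, which is symmetric about zero and has a density between $\phi/2$ and $2\phi$.*

The next theorem answers (II) in the negative. The estimator is allowed to know the error distribution.

**THEOREM 3.** *Fix $\delta,K>0$ and let $n^\delta\le p\le n/2$. For large $n$ there are explicit $F_n\in\mathscr F_0$, symmetric about zero, with variance tending to one and with mass at least $n^{-\delta}(p/n)^{1/2}$ on $[-n^{-K},n^{-K}]$, which have the following properties.*

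(i) *Under $P_{\beta,F_n}$, uniformly in $\beta$, the least squares estimator satisfies $(n-p)|\beta_{LS}-\beta|^2/p\to1$ in probability, and some estimator satisfies $|\beta^*-\beta|\le n^{-K}$ with probability tending to one.*

(ii) *If* (P) *holds, then for every polynomial-time estimator $T_n$ of $\beta$ and every $\theta<1$,*

$$\liminf_{n\to\infty}\ \inf_\beta P_{\beta,F_n}\{(n-p)|T_n-\beta|^2/p\le\theta\}=0.$$

We turn to attainment. Let $\tilde F_{n,b}$ be the e.d.f. of the residuals $Y_i-X_i'b$, and let $\tilde F_n=\tilde F_{n,\beta}$ be that of the unobserved errors.

**THEOREM 4.** *Given an integer $q$ with $p\le q\le n$, there is a polynomial-time estimator $\hat F_n$ with the following property. For every $0\le s<\frac12$, $F\in\mathscr F_s$ and $|\beta|\le 2^n$, with probability at least $1-Ce^{-q}$,*

$$\|\hat F_n-\tilde F_n\|\le C_s\Big\{\frac{q}{n\log(en/q)}\Big\}^{(1+s)/2}.\tag{1.5}$$

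*The estimator does not depend on $s$.*

The following benchmark is included only to show that the obstruction in Theorem 2 is computational.

**PROPOSITION 1.** *Given $p\le q\le n$, an exhaustive search produces an estimator $F_n^*$ such that, for every $F\in\mathscr F_0$ and $|\beta|\le2^n$, with probability at least $1-Ce^{-q}$,*

$$\|F^*_n-\tilde F_n\|\le C(q/n)^{3/4}\{\log(en/q)\}^{1/2}.$$

We can now answer (I). Take $q=p+\lceil(\log n)^{1/2}\rceil$ and $p\le n^{1-\delta}$. Uniformly over $\mathscr F_s$, the error of $\hat F_n$ is in probability at most of order

$$n^{-1/2}+\{p/(n\log n)\}^{(1+s)/2}.$$

The first term is unavoidable even when $\beta$ is known. Under (E), the second is unavoidable in polynomial time. The critical dimension is therefore

$$p_s(n)=n^{s/(1+s)}\log n .$$

If $p=o(p_s(n))$, then $n^{1/2}\|\hat F_n-\tilde F_n\|\to0$ in probability, uniformly. For every bounded loss of Kolmogorov type, $\hat F_n$ then has the limiting risk of the e.d.f. of the errors. If $F$ is symmetric about zero, its symmetrization attains the bound of Millar and Lo. If instead $p/p_s(n)\to\infty$ and (E) holds, no polynomial-time estimator is even uniformly $n^{1/2}$-consistent. Without smoothness, polynomial time thus allows about $\log n$ location parameters, whereas unlimited time allows every $p=o(n^{1/3}(\log n)^{-2/3})$.

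**REMARK 1.** The d.f.'s $F_n$ of Theorem 3 are nearly discrete, and their total variation distance from $\Phi$ tends to one. Nevertheless, by Theorem 1 and (P), no polynomial-time test of normality of the errors has power against $F_n$ exceeding its level by a fixed amount for all $\beta$ and all large $n$.

**REMARK 2.** Suppose that a fraction $\alpha$ of the observations are nearly exact. Polynomial-time methods can exploit them when $\alpha$ exceeds a large multiple of $(p/n)^{1/2}$; see d'Orsi, Novikov and Steurer (2021). The closest lower bound known to us is due to Diakonikolas, Gao, Kane, Lafferty and Pensia (2025). It concerns the recovery of $\beta$ by statistical query algorithms when the errors have an exact atom, and corresponds to $\alpha$ below roughly $p^{1/4}n^{-1/2}$. Theorem 3 reaches $\alpha=n^{-\delta}(p/n)^{1/2}$ and covers all polynomial-time algorithms, but it does not cover exact atoms. Compton and Schramm (2026) study algorithms and computational thresholds for adaptive and heteroskedastic estimation of $\beta$. We know of no earlier computational lower bound for estimating $F$ in (1.1).

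**REMARK 3.** Periodically modulated normal densities occur in Bruna et al. (2021), and discrete normal errors in Diakonikolas et al. (2025). Song, Zadik and Bruna (2021) used CLWE for regression with a periodic link. Adding a normal vector of complementary covariance and then rounding at random, as in Step 3 below, is a technique of Peikert (2010). The additional point here is that only the column space of the CLWE matrix is retained, which allows the dimension $k$ of the hard problem to be much smaller than $p$. The estimator of Theorem 4 combines smoothed one-step corrections, as in Stone (1975), with the shrinking radius familiar from robust regression.

**REMARK 4.** Theorem 2 and part (ii) of Theorem 3 are conditional, and they assert failure for infinitely many $n$. The other results are unconditional. The upper bounds use the normality of the covariates. For $p=n^{1-o(1)}$, a logarithmic gap remains between Theorems 2(ii) and 4.

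## 2. Proofs of theorems.

**PROOF OF THEOREM 1.** The map has four steps. All auxiliary draws are independent.

*Step 1.* Draw $R>0$ with $2R^2\sim\mathrm{Beta}(p/2,(n-p)/2)$. If $R<\ell\gamma$, stop with an arbitrary output. Otherwise append $p-k$ standard normal columns to the matrix with rows $a_i'$, obtaining an $n\times p$ matrix $A$. With $A_{k+1}$ its $(k+1)$st column, put

$$u=\ell z+(R^2-\ell^2\gamma^2)^{1/2}A_{k+1}.$$

*Step 2.* Let $S$ be the column space of $A$, and $\Pi$ the orthogonal projection onto $S$. Draw a uniformly distributed orthonormal frame of $S$, by projecting a fresh normal $n\times p$ matrix onto $S$ and applying Gram–Schmidt. Multiply the frame on the right by the triangular Gram–Schmidt factor of another fresh normal $n\times p$ matrix. Call the product $X$.

*Step 3.* Draw $W\sim N(0,\frac12(I_n-\Pi))$. Let $\phi_*$ be the $N(0,\frac12)$ density. For each $i$, draw $D_i$ from the coset $u_i-W_i+\ell Z$, with probabilities proportional to $\phi_*$.

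*Step 4.* Draw $\beta_1\sim\mu_n$. Output $X$ and $Y=W+D+X\beta_1$.

Stopping in Step 1 requires $2R^2<p/(2n)$. By chi-square tail bounds, this has probability at most $2e^{-cp}$. Outside that event,

$$u\equiv v+\ell\eta\pmod\ell,\qquad v=Ab_0,\tag{2.1}$$

where $b_0=(\ell\gamma w',(R^2-\ell^2\gamma^2)^{1/2},0,\dots,0)'$ has length $R$. For the analysis, on the exceptional event take $b_0=(R,0,\dots,0)'$, define $u$ by (2.1), and continue. This changes the law of the output by at most $2e^{-cp}$.

We claim that $S$ is uniformly distributed and that

$$\mathscr L(v\mid S)=N(0,\tfrac12\Pi).\tag{2.2}$$

Since $A$ is standard normal and independent of $b_0$, the law of $(S,v)$ is invariant under the orthogonal group of $R^n$, and $v\in S$. That group acts transitively on pairs consisting of a $p$-dimensional subspace and a vector of given length in it. The law of $(S,v)$ is therefore determined by that of $|v|$. Now $2|v|^2$ is the product of $2R^2$ and an independent $\chi^2_n$ variable, so it is a $\chi^2_p$ variable. This is also its law under (2.2), and the claim follows.

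The frame in Step 2 is consequently uniform among all orthonormal $p$-frames of $R^n$. Hence $X$ has independent standard normal entries. Also, $X$ is conditionally independent of $(v,W)$ given $S$. By (2.2), the vector

$$G=W-v$$

has conditional law $N(0,\frac12I_n)$ given $(S,X)$. Thus $G$, $X$ and $\eta$ are independent.

By (2.1), the coset in Step 3 is $\ell\eta_i-G_i+\ell Z$. It follows that the variables $\varepsilon_i=G_i+D_i$ are i.i.d. and independent of $X$. Given $G_i=y$, the density of $\varepsilon_i$ at $x$ is

$$\frac{g(x/\ell)\,\phi_*(x-y)}{\Theta(x-y)},\qquad \Theta(t)=\ell\sum_{j\in Z}\phi_*(t+j\ell).$$

Poisson summation gives $|\Theta-1|\le2\sum_{j\ge1}e^{-\pi^2j^2/\ell^2}\le3e^{-\pi^2/\ell^2}$. Since $\phi_**\phi_*=\phi$, the density of $\varepsilon_i$ is $\phi(x)g(x/\ell)\{1+O(e^{-\pi^2/\ell^2})\}$, uniformly in $x$ and $g$. So the law of $\varepsilon$ is within $Cne^{-\pi^2/\ell^2}$ of the $n$-fold product of $F_{g,\ell}$.

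Finally, let $X^+=(X'X)^{-1}X'$. Since $W+D=\varepsilon+v$ and $v\in S$,

$$Y=X\beta+\varepsilon,\qquad \beta=\beta_1+X^+v.$$

Given $(X,\varepsilon,v)$, the law of $\beta$ is within total variation distance $|X^+v|/n$ of $\mu_n$. Moreover

$$E|X^+v|^2=\tfrac12E\operatorname{tr}(X'X)^{-1}=\frac{p}{2(n-p-1)}\le1.$$

This proves (1.3).

It remains to consider precision. Outside an event of probability $O(1/n)$, the entries of the matrices used, and the reciprocals of their nonzero singular values, are at most $2^{O(n)}$. The linear algebra, square roots and exponentials can then be computed to any polynomial number of digits in polynomial time. Each $D_i$ is drawn by comparing a uniform variable with cumulative probabilities, and coset points outside $[-n,n]$ have negligible total probability. The only discontinuous operations are these comparisons, the comparison in Step 1, and the extraction of output digits. They compare uniform, beta or (conditionally) normal variables with thresholds. A sufficiently large polynomial working precision therefore makes all of them correct with probability $1-O(1/n)$. □

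**PROOF OF THEOREM 2.** Consider an instance of $\mathrm{CLWE}(k,\gamma,\nu)$. The sample size $n=n(k)$ is chosen below. Let $\ell$ be the largest power of two not exceeding $(2\gamma)^{-1}(p/n)^{1/2}$.

Add to each $z_i$, modulo one, an independent variable with density $1+\frac14\ell^s\cos2\pi x$. Uniform noise remains uniform. Normal noise acquires the density

$$g(x)=1+\alpha\cos2\pi x,\qquad \alpha=\tfrac14\ell^se^{-2\pi^2\nu^2}.$$

Apply Theorem 1. Up to the error (1.3), the result is a regression sample with error d.f. $\Phi$ in the first case and $F_1=F_{g,\ell}$ in the second. The density of $F_1$ is

$$f_1(x)=\phi(x)\,\frac{1+\alpha\cos(2\pi x/\ell)}{1+\alpha e^{-2\pi^2/\ell^2}}.$$

It is symmetric, lies between $\phi/2$ and $2\phi$, and has second moment at most $\frac54$. The Hölder constant of $\phi$ is at most $0.4$, and that of $f_1$ is at most $0.4\cdot\frac54+0.4\cdot\frac14\cdot2\pi^s<1$. Hence both d.f.'s belong to $\mathscr F_s$. Furthermore,

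$$F_1(\ell/4)-\Phi(\ell/4)=\frac{\alpha\int_0^{\ell/4}\phi(x)\{\cos(2\pi x/\ell)-e^{-2\pi^2/\ell^2}\}\,dx}{1+\alpha e^{-2\pi^2/\ell^2}}\ \ge\ c\,e^{-2\pi^2\nu^2}\ell^{1+s}.\tag{2.3}$$

Suppose that (1.4) fails, that (1.3) tends to zero, and that the right side of (2.3) is at least $3\Delta_n$. Decide according to whether $T_n(\ell/4)$ is closer to $F_1(\ell/4)$ or to $\Phi(\ell/4)$. Since $\mu_n\{|\beta|>2^n\}\to0$, both error probabilities eventually stay below a constant less than $\frac12$. This rule solves the CLWE problem.

For (i), take $\gamma=k$, $\nu=1/k$ and $n=k^J$, with an integer $J>2/\delta$. Then $p>k$ and $1/\ell\ge2k$, so (1.3) tends to zero. The right side of (2.3) is at least $ck^{-3/2}(p/n)^{(1+s)/2}$, which eventually exceeds $3\Delta_n$. The running time is polynomial in $k$, contrary to (P).

For (ii), take $\gamma=\Gamma k^{1/2}$, with $\Gamma,\nu$ from (E), and $n=2^{\lfloor k/J\rfloor}$. For large $k$ the whole procedure takes at most $n^{J_0}$ steps, where $J_0$ does not depend on $J$. Choose an integer $J>J_0/c_0$. Since $p/\log n\to\infty$, eventually $p>k$. Also $\ell^{-2}\ge4k$, so (1.3) tends to zero. Finally,

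$$\ell\ge c\,\Gamma^{-1}J^{-1/2}\{p/(n\log n)\}^{1/2}.$$

If the constant in $\Delta_n$ is small enough, we obtain a contradiction to (E). □

**PROOF OF THEOREM 3.** Fix an integer $J>2/\delta$. Put $k=\lfloor n^{1/J}\rfloor$ and $\nu=k^{-B}$, where the integer $B$ is so large that $\nu\le n^{-8-4K}$ for large $n$. Let $\ell$ be the largest power of two not exceeding $(2k)^{-1}(p/2n)^{1/2}$. Then $\ell\to0$ and $\ell\ge1/(4n)$. Let $g$ be the density of $N(0,\nu^2)$ mod 1, and set $F_n=F_{g,\ell}$.

Each integral $\int x^j\phi(x)g(x/\ell)\,dx$ is an average of Riemann sums of mesh $\ell$ for $\int x^j\phi$. So the moments of $F_n$ tend to the normal moments. For the same reason, $\varepsilon_i/\ell$ mod 1 has density at most $2g$ for large $n$. The density of $F_n$ is $O(1/\nu)$, so $F_n\in\mathscr F_0$. Its mass on $[-\ell\nu,\ell\nu]$ is at least $c\ell$, which gives the stated bound on the mass near zero.

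*Part* (i). By rotational invariance of $X$, the conditional law of $X^+\varepsilon/|\varepsilon|$ does not depend on $\varepsilon$. For normal errors, $|X^+\varepsilon|^2$ is a ratio $\chi^2_p/\chi^2_{n-p+1}$ of independent variables. Since $|\varepsilon|^2/n\to1$ in probability under both $\Phi$ and $F_n$, in both cases

$$|\beta_{LS}-\beta|^2=\{1+o_P(1)\}\,p/(n-p).\tag{2.4}$$

Put $h=n\ell\nu$. Let $\beta^*$ be a point within distance 2 of $\beta_{LS}$ all of whose residuals lie within $h$ of $\ell Z$, if there is one. With probability tending to one, $\beta$ is such a point and $\max_i|X_i|\le n$. On this event, $v=\beta^*-\beta$ satisfies $|v|\le4$ and $\operatorname{dist}(X_i'v,\ell Z)\le2h$ for all $i$.

The set $\{\ell\nu^{1/4}\le|v|\le4\}$ contains an $\ell\nu$-net with at most $\{9/(\ell\nu)\}^{n/2}$ points. For each point $v$ of the net, unimodality of the normal density gives

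$$P\{\operatorname{dist}(X_i'v,\ell Z)\le3h\}\le6h(\ell^{-1}+|v|^{-1})\le12n\nu^{3/4}.$$

The probability that some net point satisfies this inequality for every $i$ is at most $(36n\ell^{-1/2}\nu^{1/4})^n\to0$. Hence $|\beta^*-\beta|\le\ell\nu^{1/4}\le n^{-K}$ with probability tending to one.

*Part* (ii). Suppose that the lower limit is positive. Given $k$, take $n=k^J$ and apply Theorem 1, with $2n$ in place of $n$, to $\mathrm{CLWE}(k,k,k^{-B})$. The bound (1.3) tends to zero, so we may treat the output as a regression sample with $\beta\sim\mu_{2n}$ and error d.f. $F_n$ or $\Phi$. Compute $T_n$ from the first $n$ observations, and write $v=\beta-T_n$.

The remaining observations let us estimate the loss. Take two disjoint groups of $\lfloor n/2\rfloor$ of them, and let $M_1,M_2$ be the group averages of $X_i(Y_i-X_i'T_n)$. Given $v$, these are independent, with mean $v$ and covariance matrix at most $Cn^{-1}(1+|v|^2)I_p$. Thus $M_1'M_2$ has conditional mean $|v|^2$ and conditional variance at most

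$$\frac{C|v|^2(1+|v|^2)}{n}+\frac{Cp(1+|v|^2)^2}{n^2}\le\frac Cp\Big(|v|^2+\frac pn\Big)^2.\tag{2.5}$$

Choose rationals $\theta<\theta_1<\theta_2<1$, and accept if $M_1'M_2\le\theta_1p/(n-p)$. Under $F_n$, the acceptance probability stays away from zero, by (2.5) and our supposition.

Under $\Phi$, the posterior law of $\beta$ given the first $n$ observations is normal with covariance $\{X'X+(2n)^{-2}I_p\}^{-1}$. This matrix lies between $\{1-o_P(1)\}(X'X)^{-1}$ and $(X'X)^{-1}$, because $E\operatorname{tr}(X'X)^{-1}\le2$. Among balls of a given radius, a normal law gives the largest mass to the one centered at its mean (Anderson, 1955). It follows from (2.4) that $P\{|v|^2\le\theta_2p/(n-p)\}\to0$. By (2.5), the acceptance probability tends to zero. This contradicts (P). □

For the upper bounds, write

$$\tau=(q/n)^{1/2},\qquad\lambda=\log(e/\tau),\qquad Q(r)=\sup_t\{F(t+r)-F(t)\},$$

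and let $N_d$ denote the law $N(0,d^2)$. Note that $\lambda$ has the same order as $\log(en/q)$. Theorem 4 and Proposition 1 are trivial when $\tau$ exceeds an absolute constant. We therefore assume that $\tau\le\tau_0$, with $\tau_0$ sufficiently small.

The first lemma supplies the location estimator. Its construction is given in the Appendix.

**LEMMA 1.** *There is a polynomial-time statistic $(\hat b,\hat r)$ such that, for $F\in\mathscr F_0$ and $|\beta|\le2^n$, the following hold with probability at least $1-Ce^{-q}$.*

(i) *$|\hat b-\beta|\le\hat r$ and $Q(\hat r)\le C\tau$.*

(ii) *Either $\hat r\le4^{-n}$, or for some $\rho\in[\hat r,2\hat r]$ the density $h$ of $F*N_\rho$ satisfies*

$$\rho\|h\|\le C\tau,\qquad \rho^2\|h'\|\le C\tau^{3/2}\lambda^2.$$

(iii) *Put $E_n=\tilde F_n-F$. For all $|b-\beta|\le2\hat r$ and $0\le d\le2\hat r$,*

$$\|\tilde F_{n,b}-F*N_{|b-\beta|}-E_n\|+\|E_n-E_n*N_d\|\le C\tau^{3/2}\lambda^{1/2}.$$

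*Moving each residual by at most $4^{-n}$ changes $\tilde F_{n,b}$ by at most $C\tau^{3/2}\lambda^{1/2}$.*

The next lemma shows that a very flat smoothed density forces $F$ itself to be close to its smoothed version. It is the source of the logarithm in (1.5).

**LEMMA 2.** *Let $H=F*N_\rho$ have density $h$, and let $L\ge1$. Then*

$$\|F-H\|\le Ce^{3L^2}\rho^2\|h'\|+C\rho\|h\|/L.$$

*If $F\in\mathscr F_s$ with $s>0$, the last term may be replaced by $C(\rho/L)^{1+s}$.*

**PROOF.** Fix a smooth even function $\chi$, equal to one on $[-1,1]$ and zero outside $[-2,2]$. Let $\Lambda$ and $\kappa$ be the functions with Fourier transforms

$$\chi(\rho\xi/L)\qquad\text{and}\qquad-\chi(\rho\xi/L)\,\frac{e^{\rho^2\xi^2/2}-1}{\rho^2\xi^2}.$$

The function $F-H$ is integrable, and comparison of Fourier transforms gives $(F-H)*\Lambda=\rho^2h'*\kappa$. The norm $\|\kappa\|_1$ does not depend on $\rho$. For $\rho=1$, the Cauchy–Schwarz inequality and Plancherel's theorem give $\|\kappa\|_1\le C(\|\hat\kappa\|_2+\|\hat\kappa'\|_2)\le Ce^{3L^2}$. Therefore

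$$\|(F-H)*\Lambda\|\le Ce^{3L^2}\rho^2\|h'\|.\tag{2.6}$$

Let $V$ be the Fejér density whose transform is supported on $[-L/\rho,L/\rho]$. Esseen's smoothing inequality (Feller, 1971, Section XVI.3, Lemma 1) states that

$$\|F-H\|\le2\|(F-H)*V\|+24\rho\|h\|/(\pi L).$$

Since $V=\Lambda*V$, the first assertion follows from (2.6).

For the second, $\Lambda$ is an even Schwartz kernel of integral one and scale $\rho/L$. Taylor's formula gives $\|F-F*\Lambda\|\le C(\rho/L)^{1+s}$. Convolution with $N_\rho$ gives the same bound for $H$. Combine these bounds with (2.6). □

**PROOF OF THEOREM 4.** Let $\hat F_n$ be the e.d.f. of the residuals at $\hat b$, each computed to within $4^{-n}$. Work on the event of Lemma 1, and put $d=|\hat b-\beta|$. By part (iii),

$$\|\hat F_n-\tilde F_n\|\le\|F-F*N_d\|+C\tau^{3/2}\lambda^{1/2}.$$

Since $s<\frac12$, it suffices to prove

$$\|F-F*N_d\|\le C_s(\tau\lambda^{-1/2})^{1+s}.\tag{2.7}$$

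If $\hat r\le4^{-n}$, the left side is at most $2^nd\le2^{-n}$, and (2.7) holds. Otherwise take $\rho$ from Lemma 1(ii), and let $H=F*N_\rho$. Taylor's formula gives

$$\|F-F*N_d\|\le2\|F-H\|+\|H-H*N_d\|\le2\|F-H\|+\tfrac12\rho^2\|h'\|.$$

Apply Lemma 2 with $L^2=\max\{1,(\frac12-s)\lambda/6\}$. The terms containing $h'$ are at most $C\tau^{5/4+s/2}\lambda^2$. This is within the bound (2.7), because $\frac54+\frac s2>1+s$.

For $s=0$, the remaining term is at most $C\tau/L\le C\tau\lambda^{-1/2}$. For $s>0$, the interval $[-2,2]$ has mass at least $\frac12$, so $(1+4/\hat r)Q(\hat r)\ge\frac12$. Since $Q(\hat r)\le C\tau\le\frac14$, we get $\rho\le2\hat r\le C\tau$. The remaining term is then at most $C(\tau/L)^{1+s}$. This proves (2.7). □

**PROOF OF PROPOSITION 1.** Let $\mathscr B$ be a finite $4^{-n}$-net in the ball of radius $\hat r$ about $\hat b$. Choose $b^*\in\mathscr B$ to minimize

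$$D(b)=\max_{\bar b\in\mathscr B}\big\|\tilde F_{n,\bar b}-\tilde F_{n,b}*N_{|\bar b-b|}\big\|,$$

and put $F_n^*=\tilde F_{n,b^*}$. Write $\epsilon=\tau^{3/2}\lambda^{1/2}$. By Lemma 1(iii), the norm in this display differs by at most $C\epsilon$ from

$$\big\|F*N_{|\bar b-\beta|}-F*N_{|b-\beta|}*N_{|\bar b-b|}\big\|.$$

Let $b_1$ be the point of $\mathscr B$ nearest to $\beta$, and note that $\|F*N_x-F*N_y\|\le2^n|x-y|$. Taking $b=b_1$ gives $D(b^*)\le D(b_1)\le C\epsilon$. Taking next $b=b^*$ and $\bar b=b_1$ gives

$$\|F-F*N_d*N_d\|\le C\epsilon,\qquad d=|b^*-\beta|.$$

The function $(1+e^{-\xi^2/2})^{-1}$ is one minus a Schwartz function, so it is the Fourier transform of a finite signed measure. Convolving $F-F*N_d*N_d$ with that measure, rescaled by $d$, produces $F-F*N_d$. Hence $\|F-F*N_d\|\le C\epsilon$, and Lemma 1(iii) completes the proof. □

## APPENDIX

We construct $(\hat b,\hat r)$ and prove Lemma 1. Here $(X,Y)$ denotes a single observation, $P$ its law, and $P_n$ the empirical measure. Let $\mathscr A$ be the class of intersections of at most three open or closed half-spaces in $R^{p+1}$. Its VC dimension is at most $Cp$. Let $\mathscr N$ be a $\frac12$-net of the unit sphere of $R^p$ with at most $5^p$ points. Put

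$$\omega(m)=\{m\log(e/m)\}^{1/2},\qquad y_0=2\lambda^{1/2}.$$

The function $\omega$ increases on $(0,1]$, and $\omega(1\wedge xm)\le x^{1/2}\omega(m)$ for $x\ge1$.

**LEMMA A1.** *With probability at least $1-3e^{-q}$,*

$$|P_n(A)-P(A)|\le C\tau\,\omega(P(A)\vee\tau)\quad\text{for all }A\in\mathscr A,\tag{A1}$$

$$(P_n+P)(|u'X|-y_0)_+\le5\tau^2\quad\text{for all }u\in\mathscr N.\tag{A2}$$

**PROOF.** Let $Z_m$ be the supremum of $|P_n(A)-P(A)|$ over $A\in\mathscr A$ with $P(A)\le m$. The maximal inequality for VC classes and Talagrand's inequality (Giné and Nickl, 2016, Chapter 3) give

$$EZ_m\le C\{(p/n)^{1/2}\omega(m)+(p/n)\log(e/m)\}$$

and, with probability at least $1-e^{-x}$,

$$Z_m\le C\{EZ_m+(mx/n)^{1/2}+x/n\}.$$

Use these with $m=e^{-j}$ and $x=q(j+1)$, for all integers $j\ge0$ such that $e^{-j}\ge\tau$. For such $m$ we have $\tau^2\log(e/m)\le\tau\omega(m)$. The failure probabilities sum to at most $2e^{-q}$, and (A1) follows.

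For a unit vector $u$,

$$E\exp\{(|u'X|-y_0)_+\}\le1+4e^{-y_0^2/2}\le1+\tau^2.$$

Hence $P(|u'X|-y_0)_+\le\tau^2$. By Markov's inequality, the empirical mean exceeds $4\tau^2$ with probability at most $e^{-3q}$. Summing over $\mathscr N$ proves (A2). □

For $b\in R^p$, $r>0$ and real $t$, put $\zeta=(Y-X'b-t)/r$. For $j=0,1$, define

$$U_j(t)=P_n\Phi^{(j+1)}(\zeta),\qquad V_j(t)=P_n\{X\Phi^{(j)}(\zeta)\}.$$

Let $\bar U_j,\bar V_j$ be the same expressions with $P$ in place of $P_n$. Integration by parts in the normal vector $X$ gives

$$\bar V_j(t)=\bar U_j(t)\,(\beta-b)/r.\tag{A3}$$

If $\rho^2=r^2+|b-\beta|^2$ and $h$ is the density of $F*N_\rho$, then

$$\bar U_0(t)=rh(t),\qquad\bar U_1(t)=-r^2h'(t).\tag{A4}$$

**LEMMA A2.** *On the event of Lemma* A1, *for all $b,r,t$,*

$$|U_0-\bar U_0|+|V_0-\bar V_0|\le C_0\tau,\tag{A5}$$

*where $C_0$ is absolute. If also $Q(r)\le C_1\tau$, then, with $C$ depending only on $C_1$,*

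$$|U_1-\bar U_1|+|V_1-\bar V_1|\le C\tau^{3/2}\lambda.\tag{A6}$$

**PROOF.** We express all the functions as integrals of indicators. First, $\Phi(\zeta)=\int1\{\zeta>a\}\phi(a)\,da$. For $\psi=\phi$ or $\psi=\phi'$,

$$\psi(\zeta)=\int_{-\infty}^01\{a<\zeta<0\}\psi'(a)\,da-\int_0^\infty1\{0\le\zeta<a\}\psi'(a)\,da.$$

Conditioning on $X$ shows that each slab here has probability at most $(1+|a|)Q(r)$. Integrating (A1) gives $|U_0-\bar U_0|\le C\tau$ in general, and $|U_1-\bar U_1|\le C\tau\omega(\tau)$ when $Q(r)\le C_1\tau$.

For the vectors, $|V_j-\bar V_j|\le2\max_{u\in\mathscr N}|u'(V_j-\bar V_j)|$. The variable $u'X$ differs from

$$\int_0^{y_0}\big(1\{u'X>y\}-1\{u'X<-y\}\big)\,dy$$

by $(|u'X|-y_0)_+$ in absolute value. By (A2), this difference contributes at most $5\tau^2$. The remaining products are indicators of sets in $\mathscr A$.

For $j=0$ these sets have probability at most $1-\Phi(y)$, and their total contribution is at most

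$$C\tau\int_0^{y_0}\{\omega(1-\Phi(y))+\omega(\tau)\}\,dy\le C\tau.$$

For $j=1$ they have probability at most $C_1(1+|a|)\tau$, and their contribution is at most $Cy_0\tau\omega(\tau)\le C\tau^{3/2}\lambda$. □

*Construction of $(\hat b,\hat r)$.* Start from $b=0$ and $r=2^n$. In each round, let $t$ range over the multiples of $r/n$ which lie within distance $nr$ of some residual $Y_i-X_i'b$. There are $O(n^3)$ such points. Proceed as follows.

(a) If $U_0(t)\ge4C_0\tau$ for some $t$, replace $b$ by $b+rV_0(t)/U_0(t)$, and then halve $r$.

(b) Otherwise, if $|U_1(t)|\ge\tau^{3/2}\lambda^2$ for some $t$, replace $b$ by $b+rV_1(t)/U_1(t)$, and then halve $r$.

(c) Otherwise stop.

Stop also after $3n$ rounds, when $r=4^{-n}$. The final pair is $(\hat b,\hat r)$.

**PROOF OF LEMMA 1.** Work on the event of Lemma A1. Its bounds are uniform, so they apply to the data-dependent values of $b,r,t$. The functions $U_j$ have Lipschitz constant at most $1/r$, and $|U_j|\le1/n$ at distance more than $(n-1)r$ from all residuals. Thus $\sup_t|U_j(t)|$ exceeds its maximum over the grid by at most $1/n\le\tau^2$.

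We show by induction that $|b-\beta|\le r$. This is true at the start. By (A3),

$$b+\frac{rV_j}{U_j}-\beta=\frac{r(V_j-\bar V_j)+(\bar U_j-U_j)(\beta-b)}{U_j}.\tag{A7}$$

In case (a), this vector has length at most $r/4$, by (A5).

If the condition in (a) fails, then (A4) and (A5) give $r\|h\|\le C\tau$. Since $r\le\rho\le2r$,

$$h(t)\ge\frac{\phi(1)}{2r}\{F(t+r)-F(t)\}.$$

Hence $Q(r)\le C_1\tau$ for an absolute constant $C_1$, and (A6) applies. In case (b), the length of (A7) is therefore at most $Cr/\lambda$, which is at most $r/4$ if $\tau_0$ is small. This completes the induction.

If the procedure stops by (c), the preceding paragraph proves (i) and the first bound in (ii). The failure of the condition in (b), together with (A4) and (A6), gives the second. If it stops after $3n$ rounds, then $\hat r=4^{-n}$ and $Q(\hat r)\le2^{-n}\le\tau$. So (i) and (ii) hold in this case too.

For (iii), the value at $t$ of $\tilde F_{n,b}-F*N_{|b-\beta|}-E_n$ is

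$$(P_n-P)\{Y-X'b\le t<Y-X'\beta\}-(P_n-P)\{Y-X'\beta\le t<Y-X'b\}.$$

Both sets belong to $\mathscr A$ and are contained in $\{|\varepsilon-t|\le|X'(b-\beta)|\}$. That event has probability at most $CQ(\hat r)\le C\tau$, so (A1) gives the bound $C\tau\omega(\tau)=C\tau^{3/2}\lambda^{1/2}$.

Similarly, $|E_n(t)-E_n(t-dx)|$ is the deviation on a slab of probability at most $(1+2|x|)Q(\hat r)$. Apply (A1) and integrate against $\phi(x)$ to bound $\|E_n-E_n*N_d\|$. The last assertion of (iii) follows from (A1), because the slab $\{|Y-X'b-t|\le4^{-n}\}$ has probability at most $2^{1-n}$.

Finally, consider the running time. Outside an event of probability $Ce^{-n}$, all $|X_i|$ and $|Y_i|$ are at most $8^n$. Throughout the iteration, $4^{-n}\le r\le2^n$ and $|b|\le2^{n+1}$. Since $\Phi,\phi,\phi'$ are bounded and Lipschitz, $O(n)$ digits suffice to compute every $U_j$ and $V_j$ to within $n^{-2}$. Round each new $b$ to within $r/8$. These errors are absorbed by the margin between $r/4$ and $r/2$ in the induction, and by the constants in the stopping bounds. There are at most $3n$ rounds, each of polynomial cost. Imposing the resulting time limit on all inputs changes the procedure only on the exceptional events, whose total probability is at most $Ce^{-q}$. □
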